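\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ytr}{y_{\mathrm{tr}}}
\newcommand{\ych}{y_{\mathrm{ch}}}

\title{The Largest Gain from Geometric Resetting of\\ First-Order Methods in Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koubaa and Mare\v{c}ek showed that restarting the primal-dual hybrid gradient method (PDHG) at random can beat averaging restarts by a factor of order $\sqrt n$. Their example rests on a variable that enters no constraint, and a diagonal preconditioner or one deterministic jump removes the gain. We construct a family of linear programmes of dimension $O(n)$ on which geometrically restarted PDHG finds an exact optimal solution in $O(1)$ expected iterations, with a restart law that depends only on the variable bounds. On one sparse member with $O(\log n)$-bit data, PDHG with averaging or Halpern restarts needs $n^{n/2}$ iterations to reach high accuracy, under every fixed diagonal preconditioner. This is the largest possible gap, up to the constant in the exponent. On a second member, PDHG with arbitrary adaptive diagonal steps, which includes PDLP without presolve, needs $n$ iterations at tolerance $1/10$. Finally, every deterministic algorithm that accesses the constraint matrix through matrix--vector products needs $\Omega(n)$ of them on some member, again at tolerance $1/10$. This order is also optimal, and it shows that the randomness of the restart is indispensable.
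\end{abstract}

\section{Introduction}

First-order solvers for linear programming replace factorisations by products with the constraint matrix. The best known, PDLP \citep{applegate2021}, runs the primal-dual hybrid gradient (PDHG) iteration of \citet{chambolle2011} on a diagonally rescaled problem, adapts its step sizes, and from time to time restarts from an average of its iterates. Such a restart never leaves the convex hull of the points already visited.

Stochastic resetting \citep{evans2011} suggests another kind of restart, in which the iterate is discarded at random times and replaced by a random point. \citet{koubaa2026} brought this idea to linear programming. Their plateau-and-wall theorem (Theorem~1 there) concerns a variable in $[0,1]$ with cost $-\delta$, placed beside an independent block of norm $\sqrt n$ that is assumed to converge in $f$ iterations. Methods confined to the convex hull need $\sqrt n/\delta$ iterations, while geometric restarting needs $O(f)$ in expectation.

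That separation has three limits. For data of $O(\log n)$ bits it is polynomial. The slow variable has a zero column, so a diagonal preconditioner may give it the step $1/\delta$ and finish its motion at once. And chance plays no real part, since setting the variable to $1$ is better than tossing a coin. We remove all three limits, together with the assumption on the block.
\begin{enumerate}
\item \emph{Termination in constant time.} On the whole family below, geometric restarting finds an exact solution in a bounded expected number of iterations. The restart law may be taken to have no atoms (Section~\ref{sec:restart}).
\item \emph{A gain of $n^{\Theta(n)}$ under every preconditioner.} No fixed diagonal scaling brings methods confined to the convex hull below $n^{n/2}$ iterations, and the exponent has the right order (Section~\ref{sec:hull}).
\item \emph{A linear gain over adaptive PDLP.} Changing the step sizes, the primal weight and the scaling at every iteration leaves a factor of order $n$, at a constant tolerance (Section~\ref{sec:adaptive}).
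\item \emph{A linear gain over every deterministic method.} The same factor holds against any deterministic use of matrix--vector products, and no larger order is possible (Section~\ref{sec:oracle}).
\end{enumerate}

\subsection{The main result: a trigger and a chain}
\label{sec:main}

Let $n\ge4$ and $H:=\lceil10\sqrt n\rceil$, so that $H\ge20$. Write $\theta^+$ for the coordinatewise positive part of a vector $\theta$; unmarked norms are Euclidean or spectral. In the variables $x=(r,w,v)\in\R\times\R^n\times\R^\ell$, where $1\le\ell\le n$, consider
\begin{equation}\label{eq:family}
\begin{aligned}
\min\ H^2r\quad\text{s.t.}\quad
& r/H+a^\top w\ge1, &&\text{(demand row)}\\
& Hw-\theta\gamma^\top v\ge0, &&\text{(trigger rows)}\\
& Cw=0, &&\text{(chain rows)}\\
& 0\le r\le6H,\quad 0\le v\le600H\cdot\one,\quad w\text{ free}.
\end{aligned}
\end{equation}
The family $\cF_n$ consists of the instances whose data $a,\theta\in\R^n$, $\gamma\in\R^\ell$ and $C\in\R^{(n-1)\times n}$ satisfy
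\begin{equation}\label{eq:admissible}
\begin{gathered}
C\theta^+=0,\qquad a^\top\theta^+\ge1,\qquad \|\theta\|_\infty\le1,\qquad \|\gamma\|=1,\qquad \one^\top\gamma\ge0,\\
\|a\|\le\sqrt2H,\qquad \sqrt2H\le\|C\|\le2.2H .
\end{gathered}
\end{equation}
The optimal value is $0$, attained at $(0,\theta^+,0)$. The constraint matrix $K$ has norm of order $\sqrt n$, as in the plateau-and-wall example. Indeed,
\[
H^2+\|C\|^2\le\|K\|^2\le H^{-2}+\|a\|^2+H^2+\|\theta\|^2+\|C\|^2
\]
gives $\sqrt3H\le\|K\|\le3H$.

A restart draws a point from a law $\mu$ that sets the free and dual variables to zero and samples the bounded variables independently. We allow two versions. Under $\mu_{\mathrm{box}}$ each bounded variable is uniform on its interval; this is the calibration law in the experiments of \citet{koubaa2026}. Under $\mu_{\mathrm{vert}}$ it is uniform on the two endpoints, as in their theorem. The classes of methods named below are defined in Section~\ref{sec:setting}, and the tolerance $\varepsilon$ refers to the stopping test of PDLP.

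\begin{theorem}[Trigger and chain]\label{thm:main}
There is an absolute constant $c_1>0$ such that the following hold for every $n\ge4$.
\begin{enumerate}
\item[(i)] On every instance of $\cF_n$, run PDHG with $\tau=\sigma$ and $\frac12\le\tau\|K\|<1$, restarted from $\mu_{\mathrm{box}}$ or $\mu_{\mathrm{vert}}$ with probability $p=1/110$ per iteration. From any starting point it reaches an exact primal-dual solution in at most $6500$ iterations in expectation.
\item[(ii)] There is an explicit instance of $\cF_n$, with $O(n)$ nonzeros of $O(\log n)$ bits each, on which every hull method, with any diagonal preconditioner, needs at least $H^{n-1}/14\ge n^{n/2}$ iterations for every $\varepsilon\le H^{1-n}/10$.
\item[(iii)] There is an explicit instance of $\cF_n$, also with $O(n)$ nonzeros of $O(\log n)$ bits each, on which every adaptive method needs at least $n$ iterations for every $\varepsilon\le1/10$.
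\item[(iv)] For every deterministic matrix--vector algorithm and every $\varepsilon\le1/10$, there is an instance of $\cF_n$ on which the algorithm cannot return an $\varepsilon$-optimal point with fewer than $\lfloor c_1n\rfloor$ products.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:restart}--\ref{app:oracle}. The step $\tau=0.3/H$ is allowed in (i) on all of $\cF_n$, so the restarted method needs no information about $K$ beyond its products.

The mechanism is as follows. A method that starts at the origin has no reason to move $v$, and must work its way along the chain. A random $v$ violates the trigger rows, and repairing them pushes $w$ in the direction $\theta^+$, which satisfies the chain. A product with $K^\top$ probes $\theta$ linearly, whereas the projection of the dual variables produces $\theta^+$. The difference between the two allows the trigger to be hidden from a deterministic algorithm.

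\section{Related work}

\citet{applegate2023} proved linear convergence of restarted PDHG under sharpness, with matching lower bounds for a class of span-respecting methods, and \citet{lu2024} analysed restarted Halpern iterations. \citet{hinder2023} observed numerically that the iteration count can grow linearly with the magnitude of the data on a two-variable programme. The closest result to ours is the plateau-and-wall theorem of \citet{koubaa2026}, and we know of no earlier strengthening of it. The passage from one good draw to a bound on the restarted mean is classical \citep{luby1993,bonomo2021}. Our biased path has points with exponentially small residual far from the solution, a phenomenon used by \citet{haddad2014} for value iteration. We analyse it through the proximal-point form of PDHG \citep{he2012,pock2011}. The support argument for the unbiased path is the usual one for chains \citep{nesterov2004}.

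Lower bounds for deterministic matrix--vector algorithms go back to \citet{nemirovsky1983} and \citet{nemirovsky1992}. The chain in part (iv) is built by their resisting oracle, in the two-sided form used for matrix games by \citet{kornowski2024} and for packing and covering programmes by \citet{diakonikolas2026}. Randomisation is known to help in other query models, for instance for eigenvalues \citep{kuczynski1992}, finite sums \citep{woodworth2016} and zeroth-order optimisation \citep{krieg2026}. For linear systems of given condition number it does not improve the worst-case order \citep{derezinski2026}. What we add is a class on which plain PDHG with a blind restart attains the largest possible gap over deterministic algorithms. The new ingredients are the trigger and Lemma~\ref{lem:hide}, whose proof uses a theorem of \citet{kashin1977}.

\section{Setting}
\label{sec:setting}

For the programme $\min\{c^\top x: Gx\ge h,\ Ax=b,\ l\le x\le u\}$, let $K$ stack $G$ and $A$, and let $q$ stack $h$ and $b$. Let $X$ be the box $[l,u]$, and let $Y$ be the set of multipliers that are nonnegative on the inequality rows. Given positive diagonal matrices $D_x$ and $D_y$, one PDHG step maps $z=(x,y)$ to $\Psi(z)=(x',y')$, where
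\begin{equation}\label{eq:pdhg}
x'=\proj_X\bigl(x-D_x(c-K^\top y)\bigr),\qquad
y'=\proj_Y\bigl(y+D_y(q-K(2x'-x))\bigr).
\end{equation}
Plain PDHG has $D_x=\tau I$ and $D_y=\sigma I$. Any rescaling of rows and columns, step size or primal weight amounts to a choice of $D_x$ and $D_y$. For \eqref{eq:family} we write $y=(y_0,\ytr,\ych)$, following the three groups of rows. Arithmetic is exact throughout.

A point of $X\times Y$ is \emph{$\varepsilon$-optimal} if its relative primal residual, relative dual residual and relative gap are each at most $\varepsilon$ (Appendix~\ref{app:score}). Our lower bounds therefore also cover the stricter test on the sum of the three. Under \emph{geometric restarting}, every iteration that misses the target is followed, independently with probability $p$, by a fresh draw from $\mu$. We compare this with three classes of methods.

\paragraph{Hull methods.}
Fix any $D_x,D_y$ with $\|D_y^{1/2}KD_x^{1/2}\|\le1$, the step-size condition of \citet{pock2011}. They may be chosen with full knowledge of the instance. Iteration $k$ evaluates $\Psi$ at a point
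\[
z^k\in\conv\bigl(\{0\}\cup\{\Psi(z^j),\ 2\Psi(z^j)-z^j:\ 1\le j<k\}\bigr),
\]
and the method may then report any point of $\conv\{0,\Psi(z^1),\dots,\Psi(z^k)\}$. The class contains the methods in Theorem~1(i) of \citet{koubaa2026}. It also contains Halpern and reflected Halpern iterations with any restart schedule.

\paragraph{Adaptive methods.}
The method stores points of $X\times Y$, beginning with the origin, and may report any of them. It obtains a new point by
\begin{enumerate}
\item[(a)] a step \eqref{eq:pdhg} from a stored point, with any positive diagonal $D_x,D_y$, chosen anew each time;
\item[(b)] projecting a linear combination of stored points onto $X\times Y$; or
\item[(c)] snapping a stored point, that is, moving any of its coordinates with $(c-K^\top y)_j>0$ to a finite lower bound, and any with $(c-K^\top y)_j<0$ to a finite upper bound.
\end{enumerate}
Only (a) counts as an iteration. The choices may be random and may depend on the whole instance. The class contains PDLP without presolve, including its preconditioning, adaptive steps and primal weights. It also contains the rule sPDLP of \citet{koubaa2026}, with or without snapping.

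\paragraph{Deterministic matrix--vector algorithms.}
The algorithm knows $c$, $q$, $X$ and $Y$. It learns about $K$ only through products $Kx$ and $K^\top y$ with vectors of its choice. Each query, and the final output, is an arbitrary function of the previous answers. An iteration of PDHG together with its stopping test uses at most four products.

\section{Geometric restarting: termination in constant time}
\label{sec:restart}

\begin{proposition}[A good restart]\label{prop:good}
Take an instance of $\cF_n$ and $\tau=\sigma$ with $\frac12\le\tau\|K\|<1$. Start PDHG from a point of $X\times Y$ with $w=0$, $y=0$, $r\ge3H$ and $\gamma^\top v\ge72H$. Then the iterate after $110$ steps is an exact primal-dual solution.
\end{proposition}

The proof (Appendix~\ref{app:restart}) shows that $w$ and $\ytr$ stay proportional to $\theta^+$ and that the other multipliers stay at zero. The variable $r$ covers the demand until $w$ can do so. What remains is a two-dimensional recursion, which overshoots and then stops after a bounded number of steps.

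\begin{corollary}[Every rate]\label{cor:rate}
Under either restart law, from any starting point and for every $p\in(0,1)$, the expected number of iterations needed to reach an exact solution is at most
\[
\frac1p+\frac{64}{3p\,(1-p)^{109}} .
\]
\end{corollary}

The reason is that a draw from $\mu$ is good with probability at least $3/64$. Taking $p=1/110$ gives Theorem~\ref{thm:main}(i).

\section{Following the trajectory: two lower bounds}
\label{sec:lower}

Feasibility is easy to attain by raising $r$. The next lemma, proved in Appendix~\ref{app:score}, shows that this does not pass the stopping test.

\begin{lemma}[What the stopping test requires]\label{lem:stop}
On an instance of $\cF_n$, every $\varepsilon$-optimal point with $\varepsilon\le1/10$ satisfies $a^\top w\ge3/4$ and $\|Cw\|\le2\varepsilon$.
\end{lemma}

Both explicit instances have $\ell=1$, $\gamma=1$ and $\theta=\one$. We write $\partial_iw:=w_i-w_{i+1}$ for $i<n$ and $\partial_nw:=0$.

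\subsection{A fixed preconditioner}
\label{sec:hull}

The instance of Theorem~\ref{thm:main}(ii) is the \emph{biased path}
\begin{equation}\label{eq:biased}
a^\top w=Hw_1-(H-1)w_2,\qquad (Cw)_i=H\,\partial_{i+1}w-\partial_iw\quad(1\le i<n).
\end{equation}
It satisfies \eqref{eq:admissible}: we have $C\one=0$, $a^\top\one=1$, $\|a\|\le\sqrt2H$ and $\|C\|\le2(H+1)$, and the first row of $C$ has norm at least $\sqrt2H$.

Every solution has $w\ge\one$. The vector $\tilde w_i=2H^{-i}$, however, is close to the origin in every coordinate and violates just one row, by at most $2H^{1-n}$. Since PDHG is nonexpansive, a hull method can recede from this point only at an exponentially small speed. The preconditioner cancels from the comparison of speed and distance (Appendix~\ref{app:hull}).

The bound cannot be improved beyond the constant in the exponent, because of the following standard consequence of the error bound of \citet{hoffman1952}. We prove it in Appendix~\ref{app:hull} for completeness.

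\begin{proposition}[The ceiling]\label{prop:ceiling}
Consider a linear programme with at most $m\ge2$ variables and constraints, with $K\ne0$, $0\in X$ and an optimal solution. Suppose that its finite data are integer multiples of $1/B$ of magnitude at most $B$, for an integer $B\ge1$. Then PDHG from the origin with $\tau=\sigma=1/(2\|K\|)$ reaches an $\varepsilon$-optimal point within $(mB)^{O(m)}\log(2/\varepsilon)$ iterations, for every $\varepsilon\in(0,1)$.
\end{proposition}

The biased path has $m=O(n)$ and admits $B=600H^2$. For programmes of this size and tolerances $n^{-\Theta(n)}$, the largest gain of geometric restarting over hull methods is therefore $n^{\Theta(n)}$.

\begin{remark}[The gain persists as the tolerance decreases]
Corollary~4 of \citet{koubaa2026} shows that, under a two-sided linear-rate hypothesis, restarting improves the restart-free mean $T_0$ only by a factor tending to one as $\varepsilon\downarrow0$. The hypothesis cannot be dropped for PDHG. On the biased path, $\mu_{\mathrm{vert}}$ draws the origin with probability $1/4$. Hence $T_0\ge H^{n-1}/56$ for all $\varepsilon\le H^{1-n}/10$, while the restarted mean is at most $6500$.
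\end{remark}

\subsection{Adaptive steps}
\label{sec:adaptive}

The instance of Theorem~\ref{thm:main}(iii) is the \emph{unbiased path}
\begin{equation}\label{eq:path}
a^\top w=w_1,\qquad (Cw)_i=H\,\partial_iw\quad(1\le i<n),
\end{equation}
which also satisfies \eqref{eq:admissible}. The reduced cost of $v$ is never negative, so neither long steps nor snapping lift $v$ from zero. The support of $w$ then grows by at most one coordinate per iteration, and the stopping test cannot be met while $w_n=0$ (Appendix~\ref{app:adaptive}).

\section{Deterministic methods: hiding the trigger}
\label{sec:oracle}

On the two explicit instances a deterministic method could try $v=600H$ and succeed. To rule out every such shortcut we answer the queries of a given algorithm as though the block $\theta\gamma^\top$ were zero, and choose $\theta$ and $\gamma$ afterwards, orthogonal to all the queries. The difficulty is that $\theta^+$ must solve the chain that has been built in the meantime. The following lemma says that the two demands are compatible. Here $\Pi_E$ denotes orthogonal projection onto $E$.

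\begin{lemma}[Prescribing a positive part]\label{lem:hide}
There is an absolute constant $c_0\in(0,1/8]$ with the following property. For integers $1\le d\le c_0n$, there is a $d$-dimensional subspace $E\subset\R^n$ such that, for every subspace $U\subset\R^n$ of dimension at most $d$ and every $\zeta\in E$ with $\|\zeta\|\le\sqrt d$, some $\theta\in[-1,1]^n$ satisfies
\[
\Pi_U\theta=0\qquad\text{and}\qquad\Pi_E\theta^+=\zeta .
\]
\end{lemma}

The proof (Appendix~\ref{app:oracle}) fixes the signs of $\theta$ at random, which makes both conditions linear, and then rules out a separating hyperplane by counting. Building the chain inside $E$ gives Theorem~\ref{thm:main}(iv). The order $n$ is optimal, since at most $2n+1$ products with unit vectors reveal $K$.

\begin{remark}[A few restart points do not suffice]
Suppose that the restart law is supported on $S$ points chosen independently of $K$, that $\tau=\sigma=0.3/H$, and that the run begins at the origin. The restarted method then follows only $S+1$ deterministic trajectories. Advancing and testing all of them for $k$ steps takes at most $4(S+1)(k+1)$ products. By part (iv), on some instance none of them becomes $\frac1{10}$-optimal while $k+1<\lfloor c_1n\rfloor/(4(S+1))$. A law that achieves part (i) therefore needs $\Omega(n)$ points in its support.
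\end{remark}

\section{Conclusion}

In the worst case, geometric restarting gains a factor $n^{\Theta(n)}$ over diagonally preconditioned hull methods and a factor $\Theta(n)$ over deterministic matrix--vector algorithms. It also gains a factor of order at least $n$ over PDLP with adaptive steps.

These are worst-case statements. The trigger rows encode the direction of a solution, and we make no claim about typical instances. A presolver that reads the whole matrix lies outside all three models, and elimination solves the two explicit paths. The bound $n^{n/2}$ needs a fixed preconditioner and an exponentially small tolerance. We do not know whether a superpolynomial gain holds against the particular step-size and primal-weight updates of PDLP.

\section*{Reproducibility statement}
The paper contains no experiments. The appendices give full proofs. Apart from textbook facts, they use only Kashin's theorem and Hoffman's bound, each stated where it is needed.

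\appendix

\section{The stopping test}
\label{app:score}

Given $(x,y)\in X\times Y$, let $\lambda$ be the projection of $c-K^\top y$ onto the set of vectors whose $j$-th entry may be positive only if $l_j$ is finite, and negative only if $u_j$ is finite. Put $\lambda^-:=(-\lambda)^+$. The primal and dual objectives are $f_{\mathrm p}=c^\top x$ and $f_{\mathrm d}=q^\top y+l^\top\lambda^+-u^\top\lambda^-$, with infinite bounds omitted. Following \citet{applegate2021}, the point is $\varepsilon$-optimal if
\begin{equation}\label{eq:score}
\frac{\|(Ax-b,\ (h-Gx)^+)\|}{1+\|q\|}\le\varepsilon,\qquad
\frac{\|c-K^\top y-\lambda\|}{1+\|c\|}\le\varepsilon,\qquad
\frac{|f_{\mathrm p}-f_{\mathrm d}|}{1+|f_{\mathrm p}|+|f_{\mathrm d}|}\le\varepsilon .
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:stop}.}
Here $\|q\|=1$ and $\|c\|=H^2$. The first condition in \eqref{eq:score} gives $\|Cw\|\le2\varepsilon$ and $r/H+a^\top w\ge4/5$. It remains to show that $r/H\le1/20$.

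Since $w$ is free and has no cost, the second condition gives
\[
\|y_0a+H\ytr+C^\top\ych\|\le\varepsilon(1+H^2).
\]
The inner product of this vector with $\theta^+$ is at least $y_0$, because $a^\top\theta^+\ge1$, $y_0\ge0$, $\ytr\ge0$ and $C\theta^+=0$. As $\|\theta^+\|\le\sqrt n\le H/10$, we obtain $y_0\le H(1+H^2)/100$.

All finite lower bounds are zero and all finite upper bounds are positive, so $f_{\mathrm d}\le y_0$. The third condition now yields
\[
(1-\varepsilon)H^2r\le\varepsilon+f_{\mathrm d}+\varepsilon|f_{\mathrm d}|\le\varepsilon+(1+\varepsilon)y_0\le0.1+0.011H(1+H^2)\le0.012H^3 .
\]
Hence $r/H\le1/20$. \qed

\section{Proofs for Section~\ref{sec:restart}}
\label{app:restart}

\subsection{Proof of Proposition~\ref{prop:good}}

Put $\eta:=\tau H$. The bounds on $\|K\|$ give $1/36\le\eta^2<1/3$. For any sequence we write $\hat x^{k+1}:=2x^{k+1}-x^k$ for its extrapolation. We first define and analyse an auxiliary recursion, and then check that it describes the PDHG iterates.

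Let $(r^0,v^0)$ be the starting values, let $\omega_0=\pi_0=0$, and write $\xi_k:=\gamma^\top v^k$. Define
\begin{equation}\label{eq:aux}
\begin{aligned}
r^{k+1}&=(r^k-\eta H)^+,&
v^{k+1}&=\proj_{[0,600H]^\ell}\bigl(v^k-\pi_k\|\theta^+\|^2H^{-2}\gamma\bigr),\\
\omega_{k+1}&=\omega_k+\pi_k,&
\pi_{k+1}&=\bigl(\pi_k+\eta^2(\hat\xi_{k+1}-\hat\omega_{k+1})\bigr)^+ .
\end{aligned}
\end{equation}
The projection can shorten the move of a coordinate of $v$ but cannot reverse it. Since $\|\theta^+\|^2\le H^2/100$, it follows that $\xi_{k+1}=\xi_k-\beta_k\pi_k$ for some $\beta_k\in[0,1/100]$. With $d_k:=\xi_k-\omega_k$ and $g_k:=\eta^2(1+\beta_k)\in[\eta^2,1/2]$,
\begin{equation}\label{eq:two}
d_{k+1}=d_k-(1+\beta_k)\pi_k,\qquad
\pi_{k+1}=\bigl((1-2g_k)\pi_k+\eta^2d_k\bigr)^+ .
\end{equation}
The sequence $d_k$ is non-increasing from $d_0=\xi_0>0$. Thus $\pi_{k+1}\le(1-2\eta^2)\pi_k+\eta^2\xi_0$, and by induction $\pi_k\le\xi_0/2$ for all $k$.

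\paragraph{The violation is removed.}
Suppose that $d_0,\dots,d_{k+1}>0$, and put $\rho_i:=\pi_i/d_i$. For $i\le k$ the positive part in \eqref{eq:two} is inactive, and
\[
\rho_{i+1}-\rho_i
=\frac{(1+\beta_i)(\rho_i-\eta^2)^2+\eta^2(1-g_i)}{1-(1+\beta_i)\rho_i}
\ge\frac{\eta^2}2\ge\frac1{72},
\]
because the denominator equals $d_{i+1}/d_i\in(0,1]$. So $\rho_k\ge k/72$. On the other hand $d_{k+1}>0$ forces $\rho_k<1$, and therefore $k\le71$. The first index $j$ with $d_j\le0$ thus satisfies $1\le j\le73$.

\paragraph{The multiplier returns to zero.}
For $k\ge j$, \eqref{eq:two} gives $\pi_{k+1}\le\frac{17}{18}\pi_k$. For $k\ge j+1$ we also have $d_k\le-\pi_j$, and so $\pi_{k+1}\le(\pi_k-\pi_j/36)^+$. Hence $\pi_k=0$ for all $k\ge j+37$, and in particular for $k\ge110$.

\paragraph{Two inequalities.}
From $\omega_{j-1}<\xi_{j-1}\le\xi_0$ we get $\omega_j\le\frac32\xi_0$. Also $\sum_{k\ge j}\pi_k\le18\pi_j\le9\xi_0$. Therefore $\hat\omega_{k+1}=\omega_{k+1}+\pi_k\le11\xi_0$ for all $k$, and
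\begin{equation}\label{eq:xi}
\xi_{k+1}\ge\hat\xi_{k+1}\ge\xi_0-\hat\omega_{k+1}/100>0 .
\end{equation}
Next we claim that, for all $k\ge0$,
\begin{equation}\label{eq:demand}
\hat r^{k+1}/H+\hat\omega_{k+1}/H\ge1 .
\end{equation}
For $k=0$ this holds because $\hat r^1\ge r^0-2\eta H\ge H$ and $\hat\omega_1=0$. For $k\ge1$ we have $\hat r^{k+1}\ge-H$ and $\hat\omega_{k+1}\ge\omega_2=\pi_1=\eta^2\xi_0\ge2H$.

\paragraph{Identification with PDHG.}
We show by induction that the $k$-th iterate is
\[
x^k=\Bigl(r^k,\ \frac{\omega_k}H\theta^+,\ v^k\Bigr),\qquad
y^k=\Bigl(0,\ \frac{\pi_k}{\eta H}\theta^+,\ 0\Bigr).
\]
This holds for $k=0$. If it holds for $k$, the primal step of \eqref{eq:pdhg} is given by \eqref{eq:aux}, since $\theta^\top\theta^+=\|\theta^+\|^2$. In the dual step, $\ych$ stays zero because $C\theta^+=0$. The multiplier $y_0$ stays zero by \eqref{eq:demand}, since $a^\top\theta^+\ge1$ and $\hat\omega_{k+1}\ge0$. The trigger multipliers become
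\[
\Bigl(\frac{\pi_k}{\eta H}\theta^++\frac\eta H\bigl(\hat\xi_{k+1}\theta-\hat\omega_{k+1}\theta^+\bigr)\Bigr)^+ .
\]
Where $\theta_i>0$, the $i$-th entry equals $\pi_{k+1}\theta_i/(\eta H)$. Where $\theta_i\le0$, it is zero by \eqref{eq:xi}. This completes the induction.

At $k=110$ we have $y^k=0$. We also have $r^k=0$, since $r$ starts at most at $6H$ and falls by at least $H/6$ per step until it vanishes. The trigger rows hold because $\omega_k\ge\xi_k>0$. The demand row holds because $\omega_k\ge2H$, and the chain rows hold because $C\theta^+=0$. So $x^k$ is feasible with objective $0$, and $y^k=0$ is dual feasible with objective $0$. \qed

\subsection{Proofs of Corollary~\ref{cor:rate} and Theorem~\ref{thm:main}(i)}

Under either law, $Z:=\gamma^\top(v-300H\cdot\one)$ is a sum of independent symmetric variables, each of kurtosis at most $3$ or identically zero. Its variance $V$ is at least $(600H)^2/12$, and $\E Z^4\le3V^2$. The Paley--Zygmund inequality gives $\Prob[Z^2\ge V/4]\ge(3/4)^2/3=3/16$. Since $\sqrt V/2\ge72H$ and $\gamma^\top v\ge Z$, symmetry gives $\Prob[\gamma^\top v\ge72H]\ge3/32$. Independently, $r\ge3H$ with probability $1/2$. A draw from $\mu$ therefore satisfies the hypothesis of Proposition~\ref{prop:good} with probability at least $3/64$.

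Divide the run into epochs at the restarts. Given the past, each epoch has mean length at most $1/p$. Each epoch after the first ends at a solution if its draw is good and no restart follows its first $109$ iterations. This has conditional probability at least $\frac3{64}(1-p)^{109}$. The expected number of epochs is thus at most $1+\frac{64}3(1-p)^{-109}$, which proves the corollary.

For $p=1/110$ we have $(1-p)^{109}\ge\mathrm e^{-1}$, and the bound is at most $110\,(1+64\mathrm e/3)<6500$. \qed

\section{Proofs for Section~\ref{sec:hull}}
\label{app:hull}

\subsection{Nonexpansiveness}

For a positive semidefinite matrix $M$, write $\|z\|_M^2=z^\top Mz$. Let $N_X$ and $N_Y$ denote normal cones, and put
\[
P:=\begin{pmatrix}D_x^{-1}&K^\top\\K&D_y^{-1}\end{pmatrix},\qquad
F(x,y):=\bigl(c-K^\top y+N_X(x),\ Kx-q+N_Y(y)\bigr).
\]
The following facts are standard \citep{he2012,pock2011}.

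\begin{lemma}\label{lem:nonexp}
Let $\|D_y^{1/2}KD_x^{1/2}\|\le1$. Then $P$ is positive semidefinite and $P(z-\Psi(z))\in F(\Psi(z))$ for all $z$. For all $z$ and $\tilde z$,
\begin{equation}\label{eq:firm}
\|\Psi(z)-\Psi(\tilde z)\|_P^2+\|(z-\Psi(z))-(\tilde z-\Psi(\tilde z))\|_P^2\le\|z-\tilde z\|_P^2 .
\end{equation}
Both $\Psi$ and $2\Psi-I$ are nonexpansive in $\|\cdot\|_P$. The primal parts $x'$ and $\tilde x'$ of $\Psi(z)$ and $\Psi(\tilde z)$ satisfy $\|x'-\tilde x'\|_{D_x^{-1}}\le\|z-\tilde z\|_P$.
\end{lemma}

\begin{proof}
We have
\[
\|z\|_P^2=\|x+D_xK^\top y\|_{D_x^{-1}}^2+y^\top(D_y^{-1}-KD_xK^\top)y,
\]
and the last term is nonnegative. This proves that $P$ is positive semidefinite. It also proves the final claim, since the projection onto a box is nonexpansive in every diagonal norm. The inclusion restates the optimality conditions of the two projections in \eqref{eq:pdhg}.

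Put $e=\Psi(z)-\Psi(\tilde z)$ and $e'=z-\tilde z-e$. As $F$ is monotone, $e^\top Pe'\ge0$. Hence $\|e\|_P^2+\|e'\|_P^2\le\|e+e'\|_P^2$ and $\|e-e'\|_P\le\|e+e'\|_P$, which are the remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

\paragraph{The target.}
Take the biased path \eqref{eq:biased} and an $\varepsilon$-optimal point with $\varepsilon\le H^{1-n}/10$. By Lemma~\ref{lem:stop}, $|(Cw)_i|\le2\varepsilon$ for all $i$. Backward induction from $\partial_nw=0$ gives
\[
|\partial_iw|\le2\varepsilon\,(1+H+\dots+H^{n-1-i})\le\frac{2\varepsilon H^{n-i}}{H-1}.
\]
Since $a^\top w=w_1+(H-1)\partial_1w$, for every $j$ we have
\[
|a^\top w-w_j|\le(H-1)|\partial_1w|+\sum_{i<n}|\partial_iw|
\le2\varepsilon H^{n-1}\Bigl(1+\frac H{(H-1)^2}\Bigr)\le\frac14 .
\]
As $a^\top w\ge3/4$, it follows that $w_j\ge1/2$ for all $j$.

\paragraph{An almost fixed point.}
Let $\tilde w_i:=2H^{-i}\le1/10$, $\tilde x:=(0,\tilde w,0)$ and $\tilde z:=(\tilde x,0)$. Then $a^\top\tilde w=2-2(H-1)/H^2\ge1$, and the trigger rows hold. Moreover $(C\tilde w)_i=0$ for $i\le n-2$, and $|(C\tilde w)_{n-1}|\le2H^{1-n}$. The primal part of $\Psi(\tilde z)$ is $\tilde x$, because only $r$ has a cost and it is at its lower bound. In the dual part, only the multiplier of the last chain row moves.

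Let $\sigma_*$ be the entry of $D_y$ for that row. Let $\tau_j$ be the entry of $D_x$ for $w_j$, and put $W:=(\sum_{j=1}^n1/\tau_j)^{1/2}$. The last chain row has coefficient $1$ on $w_n$, so the step-size condition implies $\sigma_*\tau_n\le1$. Consequently
\[
\Delta:=\|\Psi(\tilde z)-\tilde z\|_P=\sqrt{\sigma_*}\,|(C\tilde w)_{n-1}|\le2H^{1-n}W,
\qquad
\|\tilde z\|_P=\|\tilde x\|_{D_x^{-1}}\le W/10 .
\]

\paragraph{The speed of a hull method.}
By Lemma~\ref{lem:nonexp}, both $\Psi(z)$ and $2\Psi(z)-z$ lie within $\|z-\tilde z\|_P+2\Delta$ of $\tilde z$. Convexity and induction give
\[
\|z^k-\tilde z\|_P\le\|\tilde z\|_P+2(k-1)\Delta .
\]
By the last claim of the lemma, the primal part of $\Psi(z^j)$ lies within $\|z^j-\tilde z\|_P$ of $\tilde x$ in the norm $\|\cdot\|_{D_x^{-1}}$. Every point reported after $k$ iterations therefore satisfies
\[
\|x-\tilde x\|_{D_x^{-1}}\le\bigl(\tfrac1{10}+4kH^{1-n}\bigr)W .
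\]
If the point is $\varepsilon$-optimal, then $w_j-\tilde w_j\ge2/5$ for all $j$, so the left side is at least $2W/5$. Dividing by $W$ gives $k\ge\frac3{40}H^{n-1}\ge H^{n-1}/14$. Finally, $H^{n-1}/14\ge10^{n-1}n^{(n-1)/2}/14\ge n^{n/2}$ for $n\ge4$. \qed

\subsection{Proof of Proposition~\ref{prop:ceiling}}

Let $Q$ denote a quantity at most $(mB)^{O(m)}$, which may change from line to line. The optimality conditions consist of primal feasibility, dual feasibility with explicit multipliers for the finite bounds, and the inequality $f_{\mathrm p}\le f_{\mathrm d}$. They form a solvable linear system in $O(m)$ unknowns. After multiplication by $B$, its coefficients are integers of magnitude at most $B^2$.

We use Hoffman's bound in the following form \citep[Theorem~10.5]{schrijver1986}. For a solvable system of linear inequalities in $m'$ unknowns, the $\ell_\infty$-distance from any point to the solution set is at most $m'\Lambda$ times its largest violation. Here $\Lambda$ bounds the entries of the inverses of all nonsingular submatrices. For our system $\Lambda\le Q$, by Cramer's rule. Applying the bound at the origin shows that some solution has norm at most $Q$.

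The eigenvalues of $P$ lie in $[\|K\|,3\|K\|]\subset[1/B,3mB]$. By \eqref{eq:firm}, the iterates $z^k$ therefore have norm at most $Q$. Write $(e_x,e_y):=P(z^k-z^{k+1})$ and $\Delta_k:=\|z^k-z^{k+1}\|_P$. By Lemma~\ref{lem:nonexp}, $z^{k+1}$ is an exact solution of the programme with data $c-e_x$ and $q+e_y$. Together with its bound multipliers, it thus violates the original system by at most $Q\Delta_k$.

Let $\delta_k$ be the $P$-distance from $z^k$ to the set of solutions. Hoffman's bound gives $\delta_{k+1}\le Q\Delta_k$, and \eqref{eq:firm} gives $\delta_{k+1}^2+\Delta_k^2\le\delta_k^2$. Hence $\delta_{k+1}^2\le\delta_k^2/(1+Q^{-2})$, with $\delta_0\le Q$. The numerators in \eqref{eq:score} vanish at solutions and are $Q$-Lipschitz, and the denominators are at least one. So $Q\log(2/\varepsilon)$ iterations suffice. \qed

\section{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:adaptive}

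Take the unbiased path \eqref{eq:path}. We claim that after $k$ iterations every stored point has
\[
v=0,\qquad\text{and}\qquad w_i=(\ytr)_i=(\ych)_i=0\quad\text{for all }i>k,
\]
where entries with an index out of range are read as zero. This holds at the origin and is preserved by operation (b). The reduced cost of $v$ is $\one^\top\ytr\ge0$, so neither a step nor a snap moves $v$ from its lower bound. A snap changes neither $w$, which is free, nor $y$.

Now consider a step from a point that satisfies the claim for $k$. For $i>k+1$, the $w_i$-entry of $K^\top y$ is $H\bigl((\ytr)_i+(\ych)_i-(\ych)_{i-1}\bigr)=0$, so $w_i$ stays zero. Trigger row $i$ and chain row $i$ involve only $v$, $w_i$ and $w_{i+1}$. Their residuals at $2x'-x$ are zero, and their multipliers stay zero. This proves the claim for $k+1$.

After fewer than $n$ iterations, every stored point thus has $w_n=0$. If such a point were $\varepsilon$-optimal, Lemma~\ref{lem:stop} would give the contradiction
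\[
\frac34\le w_1=\sum_{i<n}\partial_iw\le\frac{\sqrt n\,\|Cw\|}H\le\frac1{50}.
\]
Hence at least $n$ iterations are needed. \qed

\section{Proofs for Section~\ref{sec:oracle}}
\label{app:oracle}

\subsection{Proof of Lemma~\ref{lem:hide}}

We use the following theorem of \citet{kashin1977}. There is an absolute constant $\kappa\in(0,1]$ such that every $\R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|f\|_1\ge\kappa\sqrt m\,\|f\|$. Put $\alpha:=\kappa^2/12$, and choose $c_0>0$ with
\begin{equation}\label{eq:c0}
c_0\le\alpha^4/64,\qquad 2c_0\ln(\mathrm e/c_0)<\alpha/8 .
\end{equation}

\paragraph{The subspace.}
Take $m=\lfloor n/2\rfloor\ge n/3$ and a Kashin subspace $E_0\subset\R^m$. For a unit vector $f\in E_0$, let $J$ be the set of indices with $|f_j|\ge\kappa/(2\sqrt m)$. Then $\kappa\sqrt m\le\|f\|_1\le\sqrt{|J|}+\kappa\sqrt m/2$, so $|J|\ge\kappa^2m/4\ge\alpha n$.

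Embed $E_0$ isometrically in $\R^n$ by $f\mapsto(f,-f)/\sqrt2$, with a final zero if $n$ is odd. The image has dimension $\lfloor n/4\rfloor\ge d$; let $E$ be any $d$-dimensional subspace of it. Each index in $J$ yields an entry of the image that is at least $\kappa/(2\sqrt n)\ge\alpha/\sqrt n$. So for every unit vector $e\in E$, the set
\[
S(e):=\{j:\ e_j\ge\alpha/\sqrt n\}
\]
has at least $\alpha n$ elements.

\paragraph{The signs.}
Fix $U$, and for $\nu\in U$ let $R(\nu):=\{j:\nu_j\ge-\alpha/(2\sqrt n)\}$. There are at most $(\mathrm en/d)^d$ distinct sets $S(e)$, and at most as many sets $R(\nu)$. To see this, pick one vector for each set and lower the threshold so slightly that no set changes and no entry of these vectors equals it. Distinct sets then correspond to distinct open cells of an arrangement of at most $n$ hyperplanes in dimension at most $d$. Such an arrangement has at most $\sum_{i\le d}\binom ni\le(\mathrm en/d)^d$ cells.

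Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. Call $j$ \emph{matched} if it lies in both or neither of $I$ and $R(\nu)$. For a fixed pair $(S(e),R(\nu))$, the number of matched indices in $S(e)$ is binomial with parameters $|S(e)|$ and $1/2$. By Hoeffding's inequality it is below $\alpha n/4$ with probability at most $\mathrm e^{-\alpha n/8}$. Since $t\ln(\mathrm e/t)$ increases on $(0,1]$, \eqref{eq:c0} gives $(\mathrm en/d)^{2d}\mathrm e^{-\alpha n/8}<1$. We may therefore fix $I$ so that, for every unit $e\in E$ and every $\nu\in U$, at least $\alpha n/4$ indices of $S(e)$ are matched.

\paragraph{Separation.}
Let $\Theta$ be the box in which $\theta_j\in[0,1]$ for $j\in I$ and $\theta_j\in[-1,0]$ otherwise. On $\Theta$ the map $\theta\mapsto\theta^+$ is linear. Hence
\[
\mathcal C:=\{(\Pi_E\theta^+,\ \Pi_U\theta):\ \theta\in\Theta\}\subset E\times U
\]
is compact and convex. Its support function at $(e,\nu)\in E\times U$ is
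\[
h_{\mathcal C}(e,\nu)=\max_{\theta\in\Theta}\bigl(e^\top\theta^++\nu^\top\theta\bigr)
=\sum_{j\in I}(e_j+\nu_j)^++\sum_{j\notin I}(-\nu_j)^+\ \ge0 .
\]
Let $\|e\|=1$ and let $j\in S(e)$ be matched. If $j\in I$, then $e_j+\nu_j\ge\alpha/(2\sqrt n)$. If $j\notin I$, then $-\nu_j>\alpha/(2\sqrt n)$. Therefore $h_{\mathcal C}(e,\nu)\ge\alpha^2\sqrt n/8\ge\sqrt d$, by \eqref{eq:c0}.

By homogeneity, $h_{\mathcal C}(e,\nu)\ge\sqrt d\,\|e\|\ge e^\top\zeta$ for all $(e,\nu)\in E\times U$. No hyperplane separates $(\zeta,0)$ from $\mathcal C$, so $(\zeta,0)\in\mathcal C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iv)}

Let $c_1:=c_0/3$ and $t:=\lfloor c_1n\rfloor$; we may assume $t\ge1$. Take $\ell=n$, and take $E$ from Lemma~\ref{lem:hide} with $d=2t+1\le c_0n$. Fix a unit vector $\phi_1\in E$ and set $a:=\phi_1$.

We allow each query to be a pair $(x^j,y^j)$, answered by both $Kx^j$ and $K^\top y^j$. If the algorithm halts after fewer than $t$ queries, we treat its output as one more query and add zero queries until there are $t$.

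\paragraph{The answers.}
On receiving query $j\le t$, choose unit vectors
\[
\begin{aligned}
\phi_{j+1}&\in E &&\text{orthogonal to }\phi_1,\dots,\phi_j\text{ and }w^1,\dots,w^j,\\
\psi_j&\in\R^{n-1} &&\text{orthogonal to }\psi_1,\dots,\psi_{j-1}\text{ and }\ych^1,\dots,\ych^j .
\end{aligned}
\]
They exist because $2t<d$ and $2t\le n-1$. Answer the query using the matrix of \eqref{eq:family} with $\theta\gamma^\top$ replaced by zero and $C$ replaced by
\[
C_j:=H\sum_{i=1}^j\psi_i(\phi_i-\phi_{i+1})^\top .
\]

\paragraph{The instance.}
After $t$ queries, set $C:=C_t$. Choose a unit vector $\gamma\in\R^n$ orthogonal to $v^1,\dots,v^t$, with its sign such that $\one^\top\gamma\ge0$. Apply Lemma~\ref{lem:hide} with
\[
U=\operatorname{span}\{\ytr^1,\dots,\ytr^t\},\qquad \zeta=\phi_1+\dots+\phi_{t+1},\qquad \|\zeta\|=\sqrt{t+1}\le\sqrt d .
\]
The resulting $\theta\in[-1,1]^n$ has $\phi_i^\top\theta^+=1$ for all $i\le t+1$. Hence $C\theta^+=0$ and $a^\top\theta^+=1$. The $\phi_i$ are orthonormal and so are the $\psi_i$, which gives $\sqrt2H\le\|C\|\le2H$. The instance therefore belongs to $\cF_n$.

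\paragraph{Consistency.}
For $i>j$, the vectors $\phi_i$ and $\phi_{i+1}$ are orthogonal to $w^j$, and $\psi_i$ is orthogonal to $\ych^j$. So $Cw^j=C_jw^j$ and $C^\top\ych^j=C_j^\top\ych^j$. Moreover $\gamma^\top v^j=0$ and $\theta^\top\ytr^j=0$. Every answer thus agrees with the true matrix $K$. Being deterministic, the algorithm makes the same queries when it is run on this instance.

Suppose that it halts after fewer than $t$ products. Its output is then among the $t$ queries, so its component $w$ is orthogonal to $\phi_{t+1}$. If the output were $\varepsilon$-optimal, Lemma~\ref{lem:stop} would give the contradiction
\[
\frac34\le a^\top w=\sum_{i=1}^t(\phi_i-\phi_{i+1})^\top w\le\frac{\sqrt t\,\|Cw\|}H\le\frac1{50}.
\]
Hence at least $t=\lfloor c_1n\rfloor$ products are needed. \qed

\end{document}
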